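# Log-Extrapolated Sinkhorn and the Optimal Last-Iterate Exponent of Stable Annealing for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose Log-Extrapolated Sinkhorn (LES), a single-loop, linear-space annealing method for unregularized optimal transport. LES evaluates one column marginal per iteration and needs neither a target accuracy nor a horizon. On every instance with normalized costs, its $t$-th plan has marginal error and rounded cost error $\widetilde{\mathcal O}(t^{-2/3})$ for all $t$. The best previous exponent for single-sweep annealing was $1/2$.

We also prove that $2/3$ is the optimal worst-case exponent among *stable annealing methods*. These are deterministic methods that follow a prescribed temperature schedule, respond to marginal residuals with bounded gain, and report a plan within a constant factor of the one last evaluated. For inverse temperature of order $t^b$ with $0<b<1$, the best exponent in this class is exactly $\min\{b,2(1-b)\}$. For linear schedules, which include unregularized Log-Averaged Mirror Prox, no polynomial last-iterate rate holds uniformly over instances. The lower bound does not cover long averages, stored earlier plans, or runs tuned to one accuracy.

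## 1 Introduction

Discrete optimal transport (OT) between probability vectors $r\in\mathbb R^n$ and $c\in\mathbb R^m$, with costs $C\in\mathbb R_+^{n\times m}$, asks for
$$\mathrm{OT}:=\min_{X\in\Pi(r,c)}\langle C,X\rangle, \tag{1}$$
where $\Pi(r,c)$ contains the nonnegative matrices with marginals $r$ and $c$. At large scale, a dense $X$ cannot be stored. Sinkhorn-type solvers [10] instead keep a *Gibbs plan*, described by an inverse temperature and a vector of potentials.

If the accuracy $\varepsilon$ is fixed in advance, Sinkhorn needs $\widetilde{\mathcal O}(\varepsilon^{-2})$ iterations [11] and entropy-regularized mirror prox needs $\widetilde{\mathcal O}(\varepsilon^{-1})$ [15]. Burns and Liang [6] implemented the latter in linear space as Log-Averaged Mirror Prox (LAMP). They recommend running it with no regularization, and observed that it then becomes an *annealing* method whose inverse temperature grows linearly. They left its last-iterate guarantees open.

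The same question arises for other annealing methods. Chizat [9] proved an $\mathcal O(t^{-1/3})$ rate for annealed Sinkhorn and raised the problem of combining annealing with acceleration. Lipinski and Buze [16] obtained $\mathcal O(t^{-1/2})$ for a variant, with an instance-dependent constant. The single-sweep proximal method IPOT [20] is annealed Sinkhorn with momentum, and its rate is left open in [8]. We determine how fast one can anneal while keeping every iterate accurate. Our contributions are as follows.

1. We introduce Log-Extrapolated Sinkhorn (LES), which combines a clipped Sinkhorn step with momentum. On every instance and at every $t\ge1$, its rounded iterate has error at most $\|C\|_\infty(8+4\log m+\log t)\,t^{-2/3}$ (Theorem 3.3).
2. We prove a matching bound on the exponent for stable annealing methods (Definition 4.1 and Theorem 4.3). This class assumes a prescribed schedule, bounded gain, and output close to the current plan. It allows nonlinear updates and unlimited memory, and it contains LES, unregularized LAMP, single-sweep IPOT, and annealed Sinkhorn with concave schedules.
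3. For each schedule of order $t^b$, $0<b<1$, we show that the optimal worst-case exponent in this class is $\min\{b,2(1-b)\}$. Linear schedules admit no positive exponent. Hence the guarantee sought in [6] cannot be a polynomial rate that is uniform over instances (Corollary 4.4).

The appendices contain a literature review and all remaining proofs.

## 2 Preliminaries

We assume that $r$ and $c$ have positive entries, and we rescale so that $\|C\|_\infty=1$. The row and column sums of $X$ are $\mathbf r(X)$ and $\mathbf c(X)$. The set of row-feasible plans is $\Delta_r=\{X\ge0:\mathbf r(X)=r\}$, and $X^*$ is a minimizer of (1).

Norms, logarithms, quotients and inequalities act entrywise. We write $\mathrm{KL}(X\|Y)=\langle X,\log(X/Y)\rangle$, and $\operatorname{clip}$ denotes entrywise projection onto $[-1,1]$. Space bounds exclude $C$, whose entries may be computed on demand.

### 2.1 Gibbs Plans and Rounding

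For $z=(\beta,u)\in\mathbb R\times\mathbb R^m$, the Gibbs plan $X(z)\in\Delta_r$ is
$$X(z)_{ij}=r_i\,\frac{\exp(-\beta C_{ij}-u_j)}{\sum_{l}\exp(-\beta C_{il}-u_l)}. \tag{2}$$
Computing $\mathbf c(X(z))$ takes $\mathcal O(nm)$ operations and $\mathcal O(n+m)$ space [6].

On $X\in\Delta_r$, the rounding procedure of [2] first multiplies each column $j$ by $\min\{1,c_j/\mathbf c(X)_j\}$, giving $X'$. It then returns
$$\operatorname{Round}(X)=X'+\frac{(r-\mathbf r(X'))(c-\mathbf c(X'))^\top}{\|c-\mathbf c(X')\|_1}\in\Pi(r,c),$$
with $\operatorname{Round}(X)=X$ if $X$ is feasible. We use two error measures,
$$\operatorname{gap}(X)=\langle C,\operatorname{Round}(X)\rangle-\mathrm{OT},\qquad \mathcal E(X)=\langle C,X\rangle-\mathrm{OT}+\|\mathbf c(X)-c\|_1 .$$
The rank-one term has mass $\frac12\|\mathbf c(X)-c\|_1$, so
$$0\le\operatorname{gap}(X)\le \mathcal E(X)-\tfrac12\|\mathbf c(X)-c\|_1. \tag{3}$$
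Thus $\mathcal E$ controls both the rounded cost and the infeasibility.

### 2.2 A Smoothed Penalty Formulation

The function $\mathcal E$ is an exact $\ell_1$ penalty of the kind used in [13, 15, 6]. For $\lambda\ge0$, we smooth it by setting $\chi_\lambda(\theta)=\int_0^\theta e^{\lambda s}\,ds$ and
$$F_\lambda(X)=\langle C,X\rangle-\mathrm{OT}+\max_{\theta\in[-1,1]^m}\Big\{\lambda+\langle\theta,\mathbf c(X)\rangle-\sum_jc_j\chi_\lambda(\theta_j)\Big\}. \tag{4}$$
Then $F_0=\mathcal E$. For $|\theta|\le1$ and $\lambda\le1/6$, we have $\partial_\lambda\chi_\lambda(\theta)=\int_0^\theta se^{\lambda s}ds\in[0,1]$. The expression in braces therefore has $\lambda$-derivative in $[0,1]$, which gives
$$0\le\mathcal E\le F_{\lambda'}\le F_\lambda\le\mathcal E+\lambda\quad\text{on }\Delta_r,\qquad 0\le\lambda'\le\lambda\le\tfrac16. \tag{5}$$

## 3 Log-Extrapolated Sinkhorn

### 3.1 Clipped Sinkhorn Steps as Mirror Descent

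A Sinkhorn step adds $\log(\mathbf c(X)/c)$ to the potentials, and is known to be a mirror descent step [14, 3]. If we clip this increment at $\pm\lambda$ and raise $\beta$ by $\lambda$, we obtain a mirror descent step on $F_\lambda$. Appendix B contains the proof.

**Lemma 3.1.** *Let $\lambda>0$ and $Y=X(z)$. Set $\theta=\operatorname{clip}\big(\lambda^{-1}\log(\mathbf c(Y)/c)\big)$ and $X^+=X(z+\lambda(1,\theta))$. Then for all $U\in\Delta_r$,*
$$\lambda\,[F_\lambda(X^+)-F_\lambda(U)]\le\mathrm{KL}(U\|Y)-\mathrm{KL}(U\|X^+).$$

### 3.2 From Clipped Steps to LES

LES extrapolates the inverse temperature and the potentials together before each clipped step.

> **Algorithm 1: Log-Extrapolated Sinkhorn**
>
> **Require:** $C,r,c$ and a nonincreasing sequence $\gamma_t\in(0,1]$, $t\geq0$. Set $\gamma_{-1}=\gamma_0$ and $z^{-1}=z^0=0$.
>
> **For** $t=0,1,2,\dots$, with $\lambda_t=\gamma_t^2/6$ and $\mu_t=\gamma_t(\gamma_{t-1}^{-1}-1)$:
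>
> **Step 1)** Extrapolate: $\bar z^t=z^t+\mu_t(z^t-z^{t-1})$.
>
> **Step 2)** Evaluate: $\theta^t=\operatorname{clip}\big(\lambda_t^{-1}\log(\mathbf c(X(\bar z^t))/c)\big)$.
>
> **Step 3)** Update: $z^{t+1}=\bar z^t+\lambda_t(1,\theta^t)$.

Write $z^t=(\beta_t,u^t)$, $X^t=X(z^t)$ and $Y^t=X(\bar z^t)$. Note that $\mu_t\in[0,1]$. Clipping prevents the potentials from moving faster than the inverse temperature.

**Lemma 3.2.** *For all $t\ge0$,*
$$\|u^{t+1}-u^t\|_\infty\le\beta_{t+1}-\beta_t\le\frac{\gamma_t}6,\qquad 0\le\frac16\sum_{s\le t}\gamma_s-\beta_t\le\frac16 .$$

Our first main result, proved in Appendix C, bounds the error of every plan that LES generates.

**Theorem 3.3.** *For every instance with $\|C\|_\infty=1$ and every $t\ge1$, Algorithm 1 satisfies $\mathcal E(X^t)\le B_t$ and $\mathcal E(Y^t)\le3B_t$, where*
$$B_t=\frac{10+6\log m+\sum_{s<t}\gamma_s^3}{3+\sum_{s<t}\gamma_s}. \tag{6}$$
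*In particular, $\gamma_t=(t+1)^{-1/3}$ gives*
$$\operatorname{gap}(X^t)+\tfrac12\|\mathbf c(X^t)-c\|_1\le\frac{8+4\log m+\log t}{t^{2/3}} . \tag{7}$$

For $0<b<1$, the choice $\gamma_t=(t+1)^{b-1}$ gives $\beta_t=\Theta(t^b)$ and
$$B_t=\widetilde{\mathcal O}\big(t^{-b}+t^{-2(1-b)}\big). \tag{8}$$
The first term is the entropic bias, and the second is the cost of changing the temperature. For annealed Sinkhorn, the regularization path studied in [9] puts this second term at order $\beta_{t+1}-\beta_t$. LES replaces it by its square.

**Remark.** LES has a computable stopping certificate like that of [6]. The plan $X^t$ minimizes $\beta_t\langle C,X\rangle+\langle u^t,\mathbf c(X)\rangle+\mathrm{KL}(X\|X^0)$ over $\Delta_r$, and $\|u^t\|_\infty\le\beta_t$. Comparison with $X^*$ gives
$$\operatorname{gap}(X^t)\le\tfrac32\|\mathbf c(X^t)-c\|_1+\beta_t^{-1}\log m.$$
For the schedule in (7), this certificate is itself $\widetilde{\mathcal O}(t^{-2/3})$.

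## 4 Limits of Stable Annealing

### 4.1 Stable Annealing Methods

The lower bound uses the following $4\times2$ instances, with $\delta\in[0,\frac18]$ and $\omega\in(0,\frac12]$:
$$C=\begin{pmatrix}0&1\\1&0\\0&\omega\\\omega&0\end{pmatrix},\qquad r=\big(\tfrac14+\delta,\ \tfrac14-\delta,\ \tfrac14,\ \tfrac14\big),\qquad c=\big(\tfrac12,\tfrac12\big). \tag{9}$$
We restrict a method's behavior only on this family. Suppose that it evaluates the column marginals of Gibbs plans $Y^t=X(\bar\beta_t,\bar u^t)$ for $t=0,1,\dots$. Define the potential difference and the residual by
$$w_t=\bar u^t_1-\bar u^t_2,\qquad g_t=\mathbf c(Y^t)_1-\tfrac12 .$$

**Definition 4.1.** A deterministic method is an *annealing method with gain exponent $p\ge0$* if the following conditions hold on (9) for some constant $G\ge1$.

- **(A1) Prescribed schedule.** There are numbers $\bar\beta_t\ge0$ and maps $W_t$, both independent of $(\delta,\omega)$, such that $w_t=W_t(g_0,\dots,g_{t-1})$ and $W_t(0)=0$.
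- **(A2) Gain.** For all $t\ge1$ and $g,g'\in[-\frac14,\frac14]^t$,
$$|W_t(g)-W_t(g')|\le G\,t^p\sum_{s<t}(t-s)\,|g_s-g'_s| .$$
- **(A3) Last iterate.** The plan $Z^t\in\Delta_r$ reported at time $t$ satisfies $Y^t/G\le Z^t\le G\,Y^t$.

The method is *stable* if $p=0$.

Stability allows a residual to change the velocity of the potentials permanently, by a proportional amount. It therefore permits undamped momentum. The next result, proved in Appendix B, gives examples and derives (A2) for linear updates from a basic robustness requirement.

**Proposition 4.2.**

*a) LES is a stable annealing method, as is LAMP with zero regularization and any fixed step sizes. So are the following methods, reporting $Z^t=Y^t$: single-sweep IPOT and, after transposition, the standard, debiased and potential-preserving annealed Sinkhorn methods [9, 16] with a positive, nondecreasing, concave schedule.*

*b) Suppose $W_t(g)=\sum_{s<t}H_{t,s}g_s$. Run this rule on the quadratic model $g_t=-\rho w_t$, with a unit error added to one residual $g_s$. If the resulting objective errors $\rho w_t^2/2$ are bounded uniformly in $s<t$ and $\rho\in[0,\frac14]$, then (A2) holds with $p=0$.*

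The interval $[0,\frac14]$ in part b) is the range of possible curvatures of a two-column dual objective.

### 4.2 The Optimal Exponent

We call a bound *uniform* if its constant is the same for all instances (9). The constant may still depend arbitrarily on the method. Our second main result is proved in Appendix D.

**Theorem 4.3.** *Consider an annealing method with gain exponent $p$, and let $a>0$.*

*a) Suppose $\bar\beta_t=\Omega(t^b)$ for some $b\in(0,1]$, and $\|\mathbf c(Z^t)-c\|_1=\mathcal O(t^{-a})$ uniformly. Then $a\le2(1-b)+p$.*

*b) Suppose $\operatorname{gap}(Z^t)=\mathcal O(t^{-a})$ uniformly. Then $\|\mathbf c(Z^t)-c\|_1=\mathcal O(t^{-a})$ uniformly, and $\bar\beta_t=\Omega(t^a)$. If $p<1$, it follows that $a\le(2+p)/3$.*

Combining Theorem 4.3, Proposition 4.2 and (8) gives the following characterization.

**Corollary 4.4.**

*a) Fix $b\in(0,1)$. Consider the exponents $a$ for which some stable annealing method with $\bar\beta_t=\Theta(t^b)$ satisfies $\operatorname{gap}(Z^t)\le K(n,m)\,t^{-a}$ on all instances with $\|C\|_\infty=1$. Their supremum is*
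$$\min\{b,\ 2(1-b)\}.$$
*The supremum over all schedules is $2/3$.*

*b) A stable annealing method with $\bar\beta_t=\Omega(t)$ has no uniform polynomial rate, either in rounded cost or in infeasibility. This applies to unregularized LAMP and single-sweep IPOT.*

All marginal entries in (9) are at least $1/8$. Allowing constants to depend on $\min_ir_i$ and $\min_jc_j$ therefore does not change these conclusions.

## 5 Discussion

Informally, the lower bound is a statement about braking. On (9), a small imbalance $\delta$ is corrected only when $w_t$ approaches $\bar\beta_t\omega$. Before then, the residuals reveal almost nothing about $\omega$, yet passing that point produces a constant error. With residuals of size $\varepsilon$, a stable method needs about $\varepsilon^{-1/2}$ steps to alter $w_t$ by one. It can thus travel safely only at speed about $\sqrt\varepsilon$. Covering a distance $\bar\beta_t\gtrsim1/\varepsilon$ then takes about $\varepsilon^{-3/2}$ steps.

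The closest negative result is that of Cai et al. [7]. They use games with a small parameter to show that optimistic multiplicative weights and related methods have arbitrarily slow last iterates. Our parameter $\delta$ plays a similar role. Theorem 4.3 varies a second parameter to obtain a sharp exponent for a class that also contains convergent methods with uniform rates.

The lower bound is consistent with the $\widetilde{\mathcal O}(\varepsilon^{-1})$ complexity of [15, 6], which concerns the end of a run tuned to $\varepsilon$. One can repeat such runs with decreasing $\varepsilon$ and always report the last completed one. This gives error $\widetilde{\mathcal O}(1/t)$, but it violates (A3). LES does not improve fixed-accuracy complexity. Its guarantee covers every evaluated plan, as is needed when the potentials are posted prices and the marginals are the resulting demands.

## Limitations and Future Work

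**Scope of the Lower Bound.** We do not treat randomized methods or schedules chosen from the residuals. Theorem 4.3 shows that a $1/t$ rate under (A1) and (A3) requires gain exponent at least one. We do not know whether growing gain can beat $2/3$ with only logarithmic dependence on dimension.

**Fixed Instances.** The hard instance depends on the time scale. We do not settle whether unregularized LAMP converges on every fixed instance, and our results do not conflict with its reported performance. We have not tested LES numerically.

## Appendix A: Literature Review

**Table 1.** Bounds on the rounded cost error after $t$ iterations, with $\|C\|_\infty=1$.

| Algorithm | Inverse temperature | Error bound | Applies to |
|---|---|---|---|
| Sinkhorn [11] | tuned to accuracy | $\widetilde{\mathcal O}(t^{-1/2})$ | final plan |
| Regularized mirror prox [15, 6] | tuned to accuracy | $\widetilde{\mathcal O}(t^{-1})$ | final plan |
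| Dual extrapolation [13] | not applicable | $\widetilde{\mathcal O}(t^{-1})$ | average plan |
| Unregularized LAMP [6] | $\Theta(t)$ | certificate only | every iterate |
| Single-sweep IPOT [20, 8] | $\Theta(t)$ | certificate only | every iterate |
| Annealed Sinkhorn [9] | $\Theta(t^{1/3})$ | $\widetilde{\mathcal O}(t^{-1/3})$ | every iterate |
| Potential-preserving variant [16] | $\Theta(t^b)$, $\frac12\le b\le1$ | $\mathcal O(t^{-1/2})$, instance-dependent | every iterate |
| LES (**this work**) | $\Theta(t^{2/3})$ | $\widetilde{\mathcal O}(t^{-2/3})$ | every iterate |

Chizat [9] also uses a $t^{2/3}$ schedule in experiments with a debiased method, without a convergence proof. Hou and Toh [12] prove convergence of a related Bregman splitting when its penalty exceeds an instance-dependent threshold.

Our upper bound draws on several established ideas. Lemma 3.1 is a relative smoothness inequality [17], and its use for annealing follows [9]. The momentum coefficients and telescoping argument are modeled on [5]. Momentum with decreasing smoothing appears in [19], and control of inertia through ratios of Bregman divergences appears in [18]. The curvature comparison in Lemma C.1 is a generalized self-concordance argument [4].

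Smoothness relative to entropy does not by itself permit acceleration [1]. The additional ingredient here is the speed limit of Lemma 3.2. It was suggested by the bounded, clipped dual variables of [15, 6].

## Appendix B: Deferred Proofs

**Proof of Lemma 3.1.** Apart from affine terms, $F_\lambda(X)$ equals $\sum_j\psi_j(\mathbf c(X)_j)$, where $\psi_j$ is convex and
$$\psi_j'(x)=\operatorname{clip}\big(\lambda^{-1}\log(x/c_j)\big).$$
Hence $\nabla F_\lambda(Y)_{ij}=C_{ij}+\theta_j$. The function $\lambda^{-1}\log x-\psi_j'(x)$ is nondecreasing. This fact and the data-processing inequality give
$$F_\lambda(X^+)-F_\lambda(Y)-\langle\nabla F_\lambda(Y),X^+-Y\rangle\le\frac{\mathrm{KL}(\mathbf c(X^+)\|\mathbf c(Y))}\lambda\le\frac{\mathrm{KL}(X^+\|Y)}\lambda .$$
By convexity of $F_\lambda$, it follows that
$$\lambda[F_\lambda(X^+)-F_\lambda(U)]\le\lambda\langle\nabla F_\lambda(Y),X^+-U\rangle+\mathrm{KL}(X^+\|Y).$$
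The matrices $\lambda\nabla F_\lambda(Y)$ and $\log(Y/X^+)$ differ by row constants, and $X^+-U$ has zero row sums. The right-hand side therefore equals $\mathrm{KL}(U\|Y)-\mathrm{KL}(U\|X^+)$. ∎

**Proof of Lemma 3.2.** Let $h_t=\beta_{t+1}-\beta_t$, so that $h_{-1}=0$. The updates give
$$h_t=\mu_th_{t-1}+\lambda_t,\qquad u^{t+1}-u^t=\mu_t(u^t-u^{t-1})+\lambda_t\theta^t .$$
Since $\|\theta^t\|_\infty\le1$, induction yields $\|u^{t+1}-u^t\|_\infty\le h_t$. Moreover,
$$\frac{h_t}{\gamma_t}=(1-\gamma_{t-1})\frac{h_{t-1}}{\gamma_{t-1}}+\frac{\gamma_t}6 .$$
As $\gamma_t\le\gamma_{t-1}$, a second induction gives $0\le h_t/\gamma_t\le1/6$. Summing the last identity gives $h_t/\gamma_t=\frac16\sum_{s\le t}\gamma_s-\beta_t$. ∎

**Proof of Proposition 4.2.** a) The recursions below give (A1). We check (A2) by changing one residual $g_s$ by $\xi$, and we check (A3) where $Z^t\ne Y^t$.

*LES and IPOT.* For LES, put $x_t=u^t_1-u^t_2$ and $v_t=x_{t+1}-x_t$. Then
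$$v_t=\mu_tv_{t-1}+\varphi_t(g_t),\qquad w_t=x_t+\mu_tv_{t-1}.$$
Here $\varphi_t$ is $\varphi(g)=\log(1+2g)-\log(1-2g)$ with each logarithm clipped at $\pm\lambda_t$. Both functions are $8$-Lipschitz on $[-\frac14,\frac14]$. Each of $v_s,v_{s+1},\dots$ therefore changes by at most $8|\xi|$, and $w_t$ changes by at most $16(t-s)|\xi|$. Lemma 3.2 gives (A3) for $Z^t=X^t$. Single-sweep IPOT obeys the same recursion with $\mu_t=1$ and $\varphi_t=\varphi$ [8, Proposition 1].

*LAMP.* With primal step size $\tau_1$, unregularized LAMP [6, Algorithm 2] alternately evaluates
$$X(\tau_1t,\,u^t)\quad\text{and}\quad X(\tau_1(t+1),\,u^t+2\tau_1\theta^t),$$
and sets $u^{t+1}=u^t+2\tau_1\bar\theta^{t+1}$. The vectors $\operatorname{artanh}\bar\theta^{t+1}$ and $\operatorname{artanh}\theta^{t+1}$ are obtained from $\operatorname{artanh}\theta^t$ by adding a fixed multiple of one residual vector, followed by clipping in the second case. Clipping and $\tanh$ are $1$-Lipschitz. Each later increment of $u$ thus changes by $\mathcal O(|\xi|)$, proving (A2). The two evaluated plans agree within a factor $e^{5\tau_1}$, so reporting the first at both evaluations satisfies (A3).

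*Annealed Sinkhorn.* The columns of $e^{-\beta C}$ in (9) have equal sums, so the first normalized plan has $w_0=0$. The three variants obey $w_{t+1}=\alpha_tw_t+\alpha_t'\varphi(g_t)$, with $(\alpha_t,\alpha_t')$ respectively equal to
$$(1,1),\qquad(2-\bar\beta_{t-1}/\bar\beta_t,\ 1),\qquad(\bar\beta_{t+1}/\bar\beta_t,\ \bar\beta_{t+1}/\bar\beta_t).$$
Since $2-1/x\le x$ for $x>0$, the coefficient of $\varphi(g_s)$ in $w_t$ is at most $\bar\beta_t/\bar\beta_s$. This ratio is $\mathcal O(t-s)$ by concavity.

b) Suppose $\rho w_t^2\le K$. By induction, $w_t=P(\rho)$ for a polynomial $P$ of degree less than $t-s$, with $P(0)=H_{t,s}$. The polynomial $Q(x)=xP(x^2/4)$ has degree less than $2(t-s)$ and satisfies $|Q|\le2\sqrt K$ on $[-1,1]$. Bernstein's inequality, $|Q'(0)|\le\deg(Q)\max_{[-1,1]}|Q|$, gives $|H_{t,s}|\le4\sqrt K\,(t-s)$. ∎

## Appendix C: Analysis of Algorithm 1

With the conventions $X^{-1}=X^0$ and $\lambda_{-1}=\lambda_0$, define
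$$e_t=F_{\lambda_{t-1}}(X^t),\qquad D_t=\mathrm{KL}(X^*\|X^t),\qquad J_t=\mathrm{KL}(X^{t-1}\|X^t),\qquad J'_t=\mathrm{KL}(X^t\|X^{t-1}).$$
When $t$ is fixed, we write
$$k=1/\gamma_{t-1}\ge1,\qquad X_s=X\big(z^t+s(z^t-z^{t-1})\big).$$
Thus $X_{-1}=X^{t-1}$, $X_0=X^t$ and $X_{\mu_t}=Y^t$. We first show that the KL-divergence behaves almost like a squared distance along this curve.

**Lemma C.1.** *For all $t\ge0$ and $s\ge0$,*
$$\mathrm{KL}(X^*\|X_s)=D_t+s(D_t-D_{t-1})+sJ'_t+\mathrm{KL}(X^t\|X_s), \tag{10}$$
$$J_t'\le e^{1/(2k)}J_t,\qquad\mathrm{KL}(X^t\|X_s)\le s^2e^{(1+s)/(2k)}J_t. \tag{11}$$

*Proof.* The case $t=0$ is trivial, so let $t\ge1$. Up to a constant, $\mathrm{KL}(X^*\|X_s)-\mathrm{KL}(X^t\|X_s)$ equals $\langle X^t-X^*,\log X_s\rangle$. The row normalizers cancel, so this expression is affine in $s\in\mathbb R$. Its values at $s=0$ and $s=-1$ give (10).

Let $\phi(s)$ be the $r$-weighted sum of the logarithms of the denominators in (2) for $X_s$. Direct computation gives
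$$\mathrm{KL}(X_{s'}\|X_s)=\phi(s)-\phi(s')-\phi'(s')(s-s')=\tfrac12(s-s')^2\phi''(\xi)$$
for some $\xi$ between $s$ and $s'$.

The derivatives $\phi''$ and $-\phi'''$ are the $r$-weighted sums of the second and third central moments of
$$j\mapsto(\beta_t-\beta_{t-1})C_{ij}+u^t_j-u^{t-1}_j$$
under the row distributions of $X_s$. By Lemma 3.2, this function takes values in an interval of length $3\gamma_{t-1}/6=1/(2k)$. Hence $|\phi'''|\le\phi''/(2k)$, and so
$$\phi''(\xi)\le e^{|\xi-\xi'|/(2k)}\phi''(\xi').$$
The intermediate points for $J_t$ and $J_t'$ lie in $[-1,0]$, and the one for $\mathrm{KL}(X^t\|X_s)$ lies in $[0,s]$. This proves (11). ∎

Next, define
$$A_t=\frac12+\frac16\sum_{s<t}\gamma_s,\qquad M_t=D_t+(\gamma_{t-1}^{-1}-1)(D_t-D_{t-1}).$$
Our potential function is $V_0=A_0e_0+D_0$ and
$$V_t=A_te_t+M_t+\frac{A_{t-1}}{\lambda_{t-1}}J_t\qquad(t\ge1).$$

**Lemma C.2.** *For all $t\ge0$, we have $V_{t+1}\le V_t+\gamma_t^3/36$.*

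*Proof.* By (5), $F_{\lambda_t}(X^t)\le e_t$ and $F_{\lambda_t}(X^*)\le\lambda_t$. Apply Lemma 3.1 first with $U=X^t$, and then with $U=X^*$ using (10):
$$e_{t+1}\le e_t+\lambda_t^{-1}\big[\mathrm{KL}(X^t\|Y^t)-J_{t+1}\big],$$
$$\lambda_te_{t+1}\le\lambda_t^2+D_t-D_{t+1}+\mu_t(D_t-D_{t-1})+\mu_tJ_t'+\mathrm{KL}(X^t\|Y^t).$$
Multiply the first inequality by $A_t$ and the second by $1/\gamma_t$, and add them. We have
$$A_{t+1}=A_t+\frac{\lambda_t}{\gamma_t},\qquad\frac{\mu_t}{\gamma_t}=k-1,\qquad M_t-M_{t+1}=\frac{D_t-D_{t+1}+\mu_t(D_t-D_{t-1})}{\gamma_t}.$$
The sum therefore reads
$$V_{t+1}\le A_te_t+M_t+R_t+\frac{\gamma_t^3}{36},\qquad R_t:=\frac{A_{t+1}}{\lambda_t}\mathrm{KL}(X^t\|Y^t)+(k-1)J_t' .$$
Since $R_0=0$, the claim holds for $t=0$.

Let $t\ge1$. From (11), $\mu_t\le1$ and $(k-1)e^{1/k}\le k$, we obtain
$$\mathrm{KL}(X^t\|Y^t)\le\gamma_t^2k(k-1)J_t,\qquad(k-1)J_t'\le kJ_t. \tag{12}$$
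Also, $6A_{t+1}\le6A_{t-1}+2/k$ and $6A_{t-1}\ge3$. Consequently,
$$R_t\le\big[6A_{t-1}k(k-1)+3k\big]J_t\le6A_{t-1}k^2J_t=\frac{A_{t-1}}{\lambda_{t-1}}J_t .\qquad∎$$

**Proof of Theorem 3.3.** Since $X^0_{ij}=r_i/m$, we have $D_0\le\log m$. By (5), $e_0\le3+\frac16$. Summing Lemma C.2 therefore gives $V_t\le A_tB_t$.

To bound $V_t$ from below, apply Lemma C.1 with $s=k-1$. The left side of (10) is nonnegative, so
$$M_t\ge-(k-1)J_t'-\mathrm{KL}(X^t\|X_{k-1})\ge-\sqrt e\,k^2J_t .$$
Furthermore,
$$6A_{t-1}-\sqrt e\ge2A_{t-1}+2-\sqrt e\ge2A_{t-1}+\tfrac13\ge2A_t.$$
Hence $V_t\ge A_t(e_t+2k^2J_t)$, and
$$e_t+2k^2J_t\le B_t. \tag{13}$$
Together with (5), this proves $\mathcal E(X^t)\le B_t$.

Since $\gamma_s\ge1/k$ for $s<t$, formula (6) gives $B_t\ge k^{-2}$. As $e_t\ge0$, (13) then implies $2J_t\le B_t^2$. By (12), $\mathrm{KL}(X^t\|Y^t)\le J_t$, so Pinsker's inequality yields $\|X^t-Y^t\|_1\le B_t$. The function $\mathcal E$ is $2$-Lipschitz in $\ell_1$, and thus $\mathcal E(Y^t)\le3B_t$.

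Finally, for $\gamma_t=(t+1)^{-1/3}$ we have $\sum_{s<t}\gamma_s^3\le1+\log t$ and $3+\sum_{s<t}\gamma_s\ge\frac32t^{2/3}$. Inequality (7) follows from (3). ∎

## Appendix D: Proof of the Lower Bound

In this appendix we write $\beta_t$ for $\bar\beta_t$. For a row-feasible plan on (9), let
$$\pi^+(X)=X_{12}+X_{32},\qquad\pi^-(X)=X_{21}+X_{41}$$
be the masses sent at positive cost to columns 2 and 1. Then
$$\mathbf c(X)_1-\tfrac12=\delta-\pi^+(X)+\pi^-(X). \tag{14}$$

**Lemma D.1.** *Let $X=X(\beta,u)$ with $\beta\ge0$ and $w=u_1-u_2$. Denote its residual (14) by $f(\beta,\omega,w)$, and put $q=e^{|w|-\beta\omega}$. Then*
$$\pi^++\pi^-\le q,\qquad\min\{\pi^+,\pi^-\}\le e^{-\beta\omega},$$
$$|f(\beta,\omega,0)|\le\delta,\qquad|\partial_wf|\le q,\qquad|\partial_\omega f|\le\beta|w|q .$$
*If $|w|\ge\beta\omega$, then $\max\{\pi^+,\pi^-\}\ge1/8$.*

*Proof.* With $\sigma(x)=1/(1+e^{-x})$, we have
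$$\pi^\pm=\big(\tfrac14\pm\delta\big)\sigma(\pm w-\beta)+\tfrac14\sigma(\pm w-\beta\omega).$$
In particular,
$$f(\beta,\omega,0)=\delta(1-2\sigma(-\beta)),\qquad\partial_\omega f=\tfrac\beta4\big[\sigma'(w-\beta\omega)-\sigma'(-w-\beta\omega)\big].$$
The upper bounds follow because $\sigma(x)$, $\sigma'(x)$ and $|\sigma''(x)|$ are at most $e^x$. The last claim follows from $\sigma(x)\ge1/2$ for $x\ge0$. ∎

**Proof of Theorem 4.3(a).** Suppose $a>2(1-b)+p$. After decreasing $a$ if necessary, we may assume
$$d:=\frac{a-p}2\in(1-b,\,1].$$
We consider a small $\delta>0$ and values $\omega\in[\frac14,\frac12]$, and we set
$$N=\lceil\delta^{-1/(3+p)}\rceil,\qquad L=\log^2(1/\delta).$$
Note that $e^{-L}$ is eventually smaller than every power of $\delta$. Implied constants depend only on the method and on $a,b,p$. The notation $o(\cdot)$ refers to $\delta\to0$, uniformly in $\omega$. Fix $\beta_*>0$ such that $\beta_t\ge\beta_*t^b$ for all large $t$. Primed quantities refer to a run with the same $\delta$ and another parameter $\omega'\in[\frac14,\frac12]$.

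*Step 1: early residuals depend only weakly on $\omega$.* We claim that
$$|w_t|\le1\quad(t\le N),\qquad\sum_{s<N}|g_s-g_s'|=\mathcal O(\delta|\omega-\omega'|). \tag{15}$$
Let $q_t=e^{1-\beta_t/4}$. The sequence $(1+\beta_t)q_t$ decays faster than every power of $t$. In particular,
$$\Lambda:=\prod_{t\ge0}(1+Gt^{1+p}q_t)<\infty.$$

Put $S_t=\sum_{s<t}|g_s|$, and suppose inductively that $S_s\le\Lambda\delta s$ for all $s\le t$, where $t\le N$. For small $\delta$, the residuals before time $t$ lie in $[-\frac14,\frac14]$. Conditions (A1) and (A2) give
$$|w_t|\le Gt^{1+p}S_t\le G\Lambda\delta t^{2+p}\le1.$$
Lemma D.1 then gives $|g_t|\le\delta+q_t|w_t|$, so
$$S_{t+1}\le(1+Gt^{1+p}q_t)S_t+\delta.$$
Unrolling this recursion closes the induction.

For two runs and $t\le N$, Lemma D.1 gives
$$|g_t-g_t'|\le q_t|w_t-w_t'|+\beta_tq_t|w_t|\,|\omega-\omega'|.$$
Applying (A2) and unrolling in the same way, we find
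$$\sum_{s<N}|g_s-g_s'|\le\Lambda|\omega-\omega'|\sum_{t<N}\beta_tq_t|w_t|=\mathcal O(\delta|\omega-\omega'|),$$
because $|w_t|\le G\Lambda\delta t^{2+p}$. This proves (15).

*Step 2: an accurate method must approach $\beta_t\omega$ without passing it.* Let $t\ge N$. By (14) and the assumed rate,
$$|\pi^+(Z^t)-\pi^-(Z^t)|\le\delta+\mathcal O(t^{-a}).$$
By (A3) and Lemma D.1, the smaller of these two masses is at most $Ge^{-\beta_t/4}=\mathcal O(t^{-a})$. Both are therefore $\mathcal O(\delta+t^{-a})$, and (A3) transfers this bound to $Y^t$. Using Lemma D.1 again,
$$|g_t|=\mathcal O(\delta+t^{-a}),\qquad|w_t|\le\beta_t\omega\qquad(t\ge N). \tag{16}$$
In particular, all residuals lie in the range where (A2) applies.

Define the arrival time
$$T(\omega)=\min\{t\ge N:\ |w_t|\ge\beta_t\omega-L\}.$$
Since $|w_N|\le1<\beta_N/4-L$, we have $T(\omega)>N$. For $N\le t<T(\omega)$, Lemma D.1 and (A3) give
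$$|g_t-\delta|\le e^{-L},\qquad\mathbf c(Z^t)_1-\tfrac12\ge\delta-Ge^{-L}\ge\delta/2. \tag{17}$$
The assumed rate thus forces $T(\omega)$ to be finite. Taking $t=T(\omega)-1$ shows that
$$\delta=\mathcal O\big(T(\omega)^{-a}\big). \tag{18}$$

*Step 3: a small increase in $\omega$ delays arrival.* Let
$$T=T(\omega),\qquad\Delta=\frac{4L}{\beta_*T^b},\qquad\omega'=\omega+\Delta,$$
and suppose $\omega'\le\frac12$. We claim that
$$T(\omega')>T+\kappa T^d \tag{19}$$
for a constant $\kappa\in(0,1]$ independent of $\delta$ and $\omega$.

It suffices to prove $|w_t'|<\beta_t\omega'-L$ for $N\le t\le T+\kappa T^d$. We use induction on $t$, noting that $t\le2T$. Split the sum in (A2) into three ranges.

- For $s<N$, use (15).
- For $N\le s<\min\{t,T\}$, neither run has arrived. Hence $|g_s-g_s'|\le2e^{-L}$ by (17).
- For $T\le s<t$, (16) and (18) give $|g_s-g_s'|=\mathcal O(T^{-a})$.

With $(x)_+=\max\{x,0\}$, we obtain
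$$|w_t-w_t'|\le\mathcal O(t^{1+p}\delta\Delta)+\mathcal O(t^{2+p}e^{-L})+\mathcal O\big(T^{-2d}(t-T)_+^2\big).$$

Divided by $\beta_t\Delta$, the first term is $\mathcal O(T^{1-b-2d})=o(1)$, by (18) and $T>N$. The second term is also $o(\beta_t\Delta)$, because $\beta_t\Delta\ge T^{-b}$ and (18) bounds $T$ by a power of $1/\delta$. For small $\delta$, these two terms sum to at most $\beta_t\Delta/2$. The third term is $\mathcal O(\kappa^2)$, and we choose $\kappa$ to make it at most one.

If $t<T$, the third term vanishes, and
$$|w_t'|<\beta_t\omega-L+\beta_t\Delta/2<\beta_t\omega'-L .$$
If $t\ge T$, then $\beta_t\Delta\ge4L$, and (16) gives
$$|w_t'|\le\beta_t\omega+\beta_t\Delta/2+1\le\beta_t\omega'-2L+1<\beta_t\omega'-L .$$
This proves (19).

*Step 4: the delays accumulate without bound.* Starting from $\omega_0=\frac14$, define
$$T_i=T(\omega_i),\qquad\omega_{i+1}=\omega_i+\frac{4L}{\beta_*T_i^b}$$
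for as long as $\omega_i\le\frac12$. By (19), each interval $[2^l,2^{l+1})$ contains $\mathcal O(2^{l(1-d)})$ of the times $T_i$. All these times exceed $N$, and $d+b>1$. Every initial segment therefore satisfies
$$\omega_{i+1}-\tfrac14=\frac{4L}{\beta_*}\sum_{j\le i}T_j^{-b}=\mathcal O\big(LN^{1-d-b}\big)=o(1).$$
For a sufficiently small fixed $\delta$, the sequence never leaves $[\frac14,\frac12]$. Then $T_i\to\infty$ by (19), contradicting (18). ∎

**Proof of Theorem 4.3(b).** By (14), every coupling $X$ has $\pi^+-\pi^-=\delta$. Hence
$$\langle C,X\rangle=\omega(\pi^++\pi^-)+(1-\omega)(X_{12}+X_{21})\ge\omega\delta+\tfrac12(X_{12}+X_{21}).$$
Moving mass $\delta$ from row 3 to column 2, and all other mass at zero cost, shows that $\mathrm{OT}=\omega\delta$.

Suppose column $j$ of $Z\in\Delta_r$ has mass $\frac12+g$ with $g>0$. Rounding divides this column by $1+2g$ and adds nothing to it. Row $j$ then sends mass at least $r_j\cdot2g/(1+2g)\ge g/8$ to the other column. It follows that
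$$\operatorname{gap}(Z)\ge\frac g{16}=\frac1{32}\|\mathbf c(Z)-c\|_1,$$
which proves the infeasibility bound.

Next take $\delta=0$. By (A1) and Lemma D.1, $w_t=g_t=0$ for all $t$. Rounding reduces each entry by a factor of at most two, so (A3) gives
$$\operatorname{gap}(Z^t)\ge\frac{\langle C,Y^t\rangle}{2G}\ge\frac{\omega\,\sigma(-\beta_t\omega)}{4G}.$$
For each $t$, choose $\omega=1/\max\{2,\beta_t\}$. Since $\sigma(-1)>1/4$, the gap is at least $\omega/(16G)$. The uniform rate therefore implies $\beta_t=\Omega(t^a)$.

Finally, suppose $p<1$ and $a>(2+p)/3$. Apply part (a) with both exponents equal to $a'=\min\{a,1\}$. It gives $3a'\le2+p$, a contradiction. ∎
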